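# A Short Proof of the Frobenius-norm Bound for Power-Initialized Matrix Factorisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Philippenko, Scaman and Massoulié bound the Frobenius-norm error of a rank-$r$ factorisation $\mathbf S\approx\mathbf U\mathbf V^\top$ in which $\mathbf V$ comes from a randomized power iteration without oversampling. We give a short, self-contained proof of their bound, with a smaller constant. It consists of one matrix inequality, Markov's inequality and the integral $\int_{\mathbb R}\min(1,u^{-2})\,du=4$. It needs no estimate on the singular values of a random matrix. The original article displays two versions of the constant, one in its statement and one at the end of its proof. We prove the second, show that the first is false for small failure probabilities, and determine the optimal order. We also recover the companion bound on the condition number of $\mathbf V$.

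## 1 Notation

The singular values of $\mathbf S\in\mathbb R^{n\times d}$ are $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_k=0$ for $k>n\wedge d$, where $a\wedge b:=\min(a,b)$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, $\kappa$ for the condition number and $\preceq$ for the positive semidefinite order. A vector or matrix is *Gaussian* if its entries are independent $\mathcal N(0,1)$ variables. We abbreviate Philippenko, Scaman and Massoulié (2025) as PSM.

## 2 Introduction

In federated matrix factorisation, the rows of $\mathbf S$ are held by different clients, who agree on a common factor $\mathbf V\in\mathbb R^{d\times r}$ and then fit their own rows of $\mathbf U\in\mathbb R^{n\times r}$. PSM study the power initialization

$$\mathbf V=(\mathbf S^\top\mathbf S)^\alpha\mathbf S^\top\Phi,\qquad \Phi\in\mathbb R^{n\times r}\text{ Gaussian},\quad \alpha\in\{0,1,2,\dots\},$$

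which costs $\alpha+1$ rounds of communication. No rank-$r$ matrix achieves a squared error below $\sum_{i>r}\sigma_i^2$ (Eckart and Young 1936), so the quantity to control is the excess

$$\epsilon:=\min_{\mathbf U\in\mathbb R^{n\times r}}\|\mathbf S-\mathbf U\mathbf V^\top\|_{\mathrm F}^2-\sum_{i>r}\sigma_i^2\ \ge 0 .$$

Throughout, $1\le r\le n\wedge d$. We assume $\sigma_r>0$, since the bound is otherwise undefined. Put $q:=2\alpha+1$ and

$$w_i:=(\sigma_1^2-\sigma_i^2)\Big(\frac{\sigma_i}{\sigma_r}\Big)^{2q},\qquad 
\Delta:=\sum_{i>r}w_i=\sum_{i>r}\sigma_i^2\,\frac{\sigma_1^2-\sigma_i^2}{\sigma_r^2}\,\frac{\sigma_i^{4\alpha}}{\sigma_r^{4\alpha}} .$$

The main theorem of PSM, their Theorem 3, says that for $p\in(0,1)$,

$$\epsilon<C\,\Delta\quad\text{with probability at least }1-2p, \tag{Frob}$$

where $C$ is

$$C_{\mathrm{PSM}}:=2rp^{-2}\big(\ln(p^{-1})+r\ln2\big).$$

**Remark 1 (Which constant).** $C_{\mathrm{PSM}}$ is the constant with which the proof in PSM concludes, and the one that produces the factor $32$ in their Corollary 1. In their displayed statement the two exponents of $p$ are interchanged, which gives

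$$C_{\mathrm{print}}:=2rp^{-1}\big(\ln(p^{-2})+r\ln2\big).$$

We read this as a misprint. Proposition 1 shows that, for every $r$ and $\alpha$, (Frob) is false with $C_{\mathrm{print}}$ once $p$ is small.

Section 3 reviews earlier arguments. Subsections 4.1 and 4.2 contain the entire proof of (Frob). Subsections 4.3 and 4.4 are complements, on which that proof does not depend.

**Contributions.**

- We prove (Frob) from first principles with $C=2r^2/(\pi p^2)$, which is less than half of $C_{\mathrm{PSM}}$.
- We show that the best constant has order $r/p^2$ for $p\le1/4$. This also identifies, up to an absolute factor, the range in which $C_{\mathrm{print}}$ is valid.
- We obtain the condition-number bound of PSM, their Theorem 2, without its logarithmic term.

## 3 Related Works

**The original proof** is the only earlier proof of (Frob) that we know. It first reduces the problem to diagonal entries of a projector, using the fact that the trace equals $r$. We keep this observation. PSM then derive a variational formula for each entry and bound the resulting quotient by the ratio of a $\chi^2$ variable to the least eigenvalue of a Wishart matrix. The numerator is handled by a Chernoff bound. The denominator is handled by an estimate of Chen and Dongarra (2005), which rests on the joint density of Wishart eigenvalues. The Chernoff event is established for one index $i>r$ and then used for all of them at once, so a further argument is needed at that point. Our proof dispenses with all of these later steps.

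**Structural bounds** are the usual route to such results. Halko, Martinsson and Tropp (2011, Theorem 9.1 and Section 10) choose a basis of the sampled space whose leading block is the identity, and then condition on the leading Gaussian block. We borrow both ideas. Gu (2015) and Saibaba (2019, Theorem 8) give Frobenius-norm bounds for power iterations. Saibaba's bound does not contain the factors $(\sigma_1^2-\sigma_i^2)/\sigma_r^2$, which can be arbitrarily small, so it cannot simply be substituted for the argument of PSM. More recently, Epperly and Webber (2026) found the sharp mean error of the randomized SVD with oversampling. Wang and Townsend (2026) found the exact law of the largest principal angle, including the case of no oversampling.

**Inverting a random matrix through distances to hyperplanes** is classical. See Sankar, Spielman and Teng (2006, Lemma 3.2) and the negative second moment identity of Tao and Vu (2010). The closest precedent for our probabilistic step is Tropp and Webber (2023, Appendix B). They bound the tail of an inverse Wishart trace by applying Markov's inequality to a bounded subadditive function, using a parallel sum where we use a minimum. The individual devices below are thus known. Our contribution is their combination into a direct proof of (Frob).

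## 4 Theoretical Analysis

### 4.1 Two Properties of the Power Initialization

Let $\mathbf S=\mathbf U_*\mathbf\Sigma\mathbf V_*^\top$ be a full SVD. Since $\mathbf U_*^\top\Phi$ is Gaussian, we can write

$$\mathbf V=\mathbf V_*\mathbf D\mathbf\Gamma,\qquad \mathbf D:=\mathrm{Diag}(\sigma_1^q,\dots,\sigma_d^q),\qquad\mathbf\Gamma\in\mathbb R^{d\times r}\text{ Gaussian}.$$

(If $n<d$, the last $d-n$ rows of $\mathbf\Gamma$ are auxiliary and are multiplied by zero.) Let $g_i^\top$ be the rows of $\mathbf\Gamma$. Let $\mathbf G$ and $\mathbf D_r$ be the leading $r\times r$ blocks of $\mathbf\Gamma$ and $\mathbf D$. The matrix $\mathbf G$ is almost surely invertible and is independent of $(g_i)_{i>r}$.

**Property 1 (Excess error).** *Almost surely,* $\ \epsilon\le\sum_{i>r}w_i\|g_i^\top\mathbf G^{-1}\|^2$.

*Proof.* The matrix $\mathbf Y:=\mathbf D\mathbf\Gamma\mathbf G^{-1}\mathbf D_r^{-1}$ has the same column space as $\mathbf D\mathbf\Gamma$, and its first $r$ rows form the identity. Hence $\mathbf Y^\top\mathbf Y\succeq\mathbf I$, and the orthogonal projector onto this space satisfies

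$$\mathbf P=\mathbf Y(\mathbf Y^\top\mathbf Y)^{-1}\mathbf Y^\top\preceq\mathbf Y\mathbf Y^\top .$$

On the diagonal, this gives $\mathbf P_{ii}\le1$ for $i\le r$, and $\mathbf P_{ii}\le(\sigma_i/\sigma_r)^{2q}\|g_i^\top\mathbf G^{-1}\|^2$ for $i>r$.

The best $\mathbf U\mathbf V^\top$ is the projection $\mathbf S\mathbf V_*\mathbf P\mathbf V_*^\top$, whose squared error is $\sum_i\sigma_i^2(1-\mathbf P_{ii})$. Since $\mathrm{Tr}\,\mathbf P=r$,

$$\epsilon=\sum_{i=1}^d(\sigma_1^2-\sigma_i^2)\big(\mathbf P_{ii}-\mathbb 1_{i\le r}\big). \tag{1}$$

Inserting the bounds on $\mathbf P_{ii}$ gives the claim. $\square$

**Property 2 (Inverse of a Gaussian matrix).** *The $j$-th row of $\mathbf G^{-1}$ has norm $1/|\eta_j|$, where $\eta_j\sim\mathcal N(0,1)$.*

*Proof.* Let $u_j$ be a unit vector orthogonal to the columns of $\mathbf G$ other than the $j$-th, chosen as a function of those columns. It is independent of the column $\mathbf Ge_j$, so $\eta_j:=u_j^\top\mathbf Ge_j\sim\mathcal N(0,1)$. As $u_j^\top\mathbf G=\eta_je_j^\top$, the $j$-th row of $\mathbf G^{-1}$ is $u_j^\top/\eta_j$. $\square$

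### 4.2 Bound on the Reconstruction Error

**Theorem 1.** *If $\Delta>0$, then for every $p\in(0,1)$, with probability at least $1-2p$,*

$$\min_{\mathbf U\in\mathbb R^{n\times r}}\|\mathbf S-\mathbf U\mathbf V^\top\|_{\mathrm F}^2<\sum_{i>r}\sigma_i^2\left(1+\frac{2r^2}{\pi p^2}\cdot\frac{\sigma_1^2-\sigma_i^2}{\sigma_r^2}\cdot\frac{\sigma_i^{4\alpha}}{\sigma_r^{4\alpha}}\right).$$

*If $\Delta=0$, the two sides are almost surely equal.*

*Proof.* By Properties 1 and 2,

$$\mathbb E[\epsilon\mid\mathbf G]\le\Delta\|\mathbf G^{-1}\|_{\mathrm F}^2=\Delta\sum_{j=1}^r\eta_j^{-2}.$$

This settles the case $\Delta=0$. Otherwise, apply Markov's inequality conditionally on $\mathbf G$, and use that a probability is at most $1$. For $t>0$,

$$\mathbb P[\epsilon\ge t^2\Delta]\le\mathbb E\Big[1\wedge\frac{\|\mathbf G^{-1}\|_{\mathrm F}^2}{t^2}\Big]\le\sum_{j=1}^r\mathbb E\Big[1\wedge\frac1{t^2\eta_j^2}\Big]\le\frac r{\sqrt{2\pi}}\int_{\mathbb R}\Big(1\wedge\frac1{t^2u^2}\Big)du=\frac{4r}{\sqrt{2\pi}\,t}. \tag{2}$$

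The right-hand side equals $2p$ when $t^2=2r^2/(\pi p^2)$. $\square$

Three comments on this result follow.

- **Full strength.** Since $2/\pi<\ln2$, our constant is below $C_{\mathrm{PSM}}/2$ for all $r$ and $p$. The spectral factors are unchanged, and no gap or oversampling is assumed. The case $\Delta=0$ is stated separately because no strict inequality can hold there.
- **All indices at once.** The conditional expectation handles the whole sum over $i>r$, so no union bound over $i$ is needed. The dependence between the $\eta_j$ plays no role either.
- **Role of the truncation.** The variable $\eta_j^{-2}$ has infinite mean, so an unconditional Markov inequality would give nothing. Capping the conditional bound at $1$ does the work of the Wishart estimate.

Corollary 1 of PSM, on resampling with a signal rank $r_*\le r$, is a direct consequence. Let $\Delta_*$ denote $\Delta$ with $r_*$ in place of $r$.

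**Corollary 1.** *Let $1\le r_*\le r$, and assume only that $\sigma_{r_*}>0$ and $\Delta_*>0$. With probability at least $1-4^{-m}$, at least one of $m$ independent draws of $\Phi$ satisfies*

$$\min_{\mathbf U}\|\mathbf S-\mathbf U\mathbf V^\top\|_{\mathrm F}^2<\sum_{i>r_*}\sigma_i^2+\frac{128}{\pi}r_*^2\,\Delta_* .$$

*Proof.* Keeping only the first $r_*$ columns of $\mathbf V$ cannot decrease the error. Apply Theorem 1 to those columns with $p=1/8$. Each draw then fails with probability at most $1/4$. $\square$

The constant is below the value $32\ln(4)\,r_*(r_*+1)$ of PSM. For a confidence level $\mathrm P\ge1/2$, their choice $m=\lfloor-\log_2(1-\mathrm P)\rfloor$ is at least $1$ and gives $4^{-m}\le2^{-m-1}\le1-\mathrm P$.

### 4.3 The Optimal Constant

*How small can $C$ be?* Fix $r$, $\alpha$ and $p$. Call $C>0$ *admissible* if (Frob) holds for every matrix $\mathbf S$ with $\sigma_r>0$ and $\Delta>0$. The next result is proved in Appendix B.

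**Proposition 1.** *Let $p\in(0,1/2)$. The constant $8r/(\pi p^2)$ is admissible, and every admissible constant is at least $r\cot^2(\pi p)$.*

- **Dependence on $r$.** The factor $r^2$ in PSM can be lowered to $r$, and no further.
- **A counterexample to the printed constant.** For $r=1$ and $p=10^{-3}$, we have $C_{\mathrm{print}}<3\cdot10^4$, whereas $\cot^2(\pi p)>10^5$.
- **Where the printed constant is valid.** Write $C_{\mathrm{print}}=2r\lambda/p^2$ with $\lambda:=p(\ln(p^{-2})+r\ln2)$. It is admissible if $\lambda\ge4/\pi$, and in particular if $p\ge2/r$. It is not admissible if $\lambda<1/32$, because then $p<1/4$ and so $p\cot(\pi p)\ge1/4$.

### 4.4 The Condition Number

The rate of the local gradient descent in PSM is governed by $\kappa(\mathbf V)$. Property 2 also controls this quantity, as we show in Appendix C.

**Theorem 2.** *For every $p\in(0,1)$, with probability at least $1-3p$,*

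$$\kappa(\mathbf V)^2<\frac1{p^2}\left(9r^2\frac{\sigma_1^{2q}}{\sigma_r^{2q}}+4rd\,\frac{\sigma_{r+1}^{2q}}{\sigma_r^{2q}}\right).$$

This implies the bound in Theorem 2 of PSM, which has $d+\log(2/p)$ in place of $d$ and the smaller exponent $2\alpha$ on $\sigma_{r+1}/\sigma_r$. With $p=1/6$, at least one of $m$ independent draws satisfies it with probability at least $1-2^{-m}$.

## 5 Conclusion

We have proved the Frobenius-norm guarantee for the power initialization using only linear algebra and a bound on the one-dimensional Gaussian density.

**Take-away 1.** In a basis whose leading block is the identity, the inequality $\mathbf P\preceq\mathbf Y\mathbf Y^\top$ bounds all diagonal entries of the projector simultaneously.

**Take-away 2.** A conditional Markov inequality, capped at $1$, replaces both concentration inequalities of the original proof and gives a better constant.

**Drawback 1.** The shortest argument loses a factor $r$ against the optimum, which Appendix B recovers. Unlike Theorem 1, Theorem 2 relies on an outside result, namely Gordon's bound on the expected norm of a Gaussian matrix.

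We leave open the exact value of the best admissible constant, between the two bounds of Proposition 1.

# Supplementary material

Appendix A gathers three standard facts. Appendices B and C prove Proposition 1 and Theorem 2. Below, $\eta:=\eta_1$ is the variable of Property 2. The vector $x\in\mathbb R^r$ and the scalar $\xi$ are Gaussian, independent of each other and of $\mathbf\Gamma$.

## A Classical Facts

Testing $\mathbf G^{-1}$ against a random vector is an idea of Sankar, Spielman and Teng (2006, Theorem 3.3). We use it in the following form.

**Proposition S1.** *The pairs $\big(\|\mathbf D\mathbf\Gamma\|,\|x^\top\mathbf G^{-1}\|\big)$ and $\big(\|\mathbf D\mathbf\Gamma\|,\|x\|/|\eta|\big)$ have the same law.*

*Proof.* Condition on $x$, and choose an orthogonal $\mathbf O$ with $\mathbf Ox=\|x\|e_1$. Replacing $\mathbf\Gamma$ by $\mathbf\Gamma\mathbf O$ preserves its law and the value of $\|\mathbf D\mathbf\Gamma\|$. It turns $x^\top\mathbf G^{-1}$ into $\|x\|e_1^\top\mathbf G^{-1}$, whose norm is $\|x\|/|\eta|$ by Property 2. $\square$

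The next comparison is a standard use of Jensen's inequality. Its convex counterpart appears, for instance, in the proof of Lemma 3.2 of Yang (2026).

**Proposition S2.** *For a concave $h:\mathbb R_+\to[0,1]$ and a fixed $\mathbf M\in\mathbb R^{r\times r}$, we have $\mathbb E\,h(\|x^\top\mathbf M\|^2)\ge\mathbb E\,h(\|\mathbf M\|_{\mathrm F}^2\xi^2)$.*

*Proof.* If $s_j$ are the singular values of $\mathbf M$, then $\|x^\top\mathbf M\|^2$ has the law of $\sum_js_j^2x_j^2$. This is a convex combination of the variables $\|\mathbf M\|_{\mathrm F}^2x_j^2$. Apply concavity and take expectations. $\square$

**Proposition S3** (Gordon; see Halko, Martinsson and Tropp 2011, Proposition 10.1). *For fixed matrices $\mathbf A,\mathbf B$ and a Gaussian matrix $\mathbf\Gamma$,*

$$\mathbb E\|\mathbf A\mathbf\Gamma\mathbf B\|\le\|\mathbf A\|\,\|\mathbf B\|_{\mathrm F}+\|\mathbf A\|_{\mathrm F}\|\mathbf B\| .$$

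## B Proof of Subsection 4.3

**Upper bound.** The concave function $h(u)=1\wedge u$ satisfies $h(uv)\ge h(u)h(v)$. Integration by parts gives $\mathbb E\,h(\xi^2)=1-\sqrt{2/(\pi e)}>1/2$. By Proposition S2, every fixed $\mathbf M$ therefore satisfies

$$h(\|\mathbf M\|_{\mathrm F}^2)\le2\,\mathbb E\,h(\|x^\top\mathbf M\|^2).$$

We use this with $\mathbf M=\mathbf G^{-1}/t$ after the first inequality of (2). Proposition S1 and the integral in (2) then give

$$\mathbb P[\epsilon\ge t^2\Delta]\le2\,\mathbb E\Big[1\wedge\frac{\|x\|^2}{t^2\eta^2}\Big]\le\frac{8\,\mathbb E\|x\|}{\sqrt{2\pi}\,t}\le\frac{8\sqrt r}{\sqrt{2\pi}\,t}.$$

The last expression equals $2p$ when $t^2=8r/(\pi p^2)$.

**Lower bound.** Take $n=d=r+1$ and $\mathbf S=\mathrm{Diag}(1,\dots,1,s)$ with $0<s<1$, so that $\Delta=(1-s^2)s^{2q}$. Put $z^\top:=g_d^\top\mathbf G^{-1}$. The column space of $\mathbf Y$ is the hyperplane orthogonal to $(-s^qz,1)$, so $1-\mathbf P_{dd}=(1+s^{2q}\|z\|^2)^{-1}$. By (1), $\epsilon=(1-s^2)\mathbf P_{dd}$. Hence

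$$\frac\epsilon\Delta=\frac{\|z\|^2}{1+s^{2q}\|z\|^2}\ \uparrow\ \|z\|^2\qquad\text{as }s\downarrow0 .$$

An admissible $C$ must therefore satisfy $\mathbb P[\|z\|^2>C]\le2p$.

Since $g_d$ is Gaussian and independent of $\mathbf G$, Proposition S1 shows that $\|z\|$ has the law of $\|x\|/|\eta|$. The function $h(u)=\mathbb P[C\eta^2<u]$ is concave, because $\eta^2$ has a decreasing density. Proposition S2 with $\mathbf M=\mathbf I$ yields

$$2p\ge\mathbb P[C\eta^2<\|x\|^2]\ge\mathbb P[C\eta^2<r\xi^2]=\frac2\pi\arctan\sqrt{r/C},$$

where the equality holds because $\eta/\xi$ is a standard Cauchy variable. Thus $C\ge r\cot^2(\pi p)$. $\square$

## C Proof of Subsection 4.4

Rescale $\mathbf S$ so that $\sigma_r=1$. Set $\rho:=\sigma_1^q$, $\tau:=\sigma_{r+1}^q$ and $N:=\|\mathbf D\mathbf\Gamma\|$. Since $\|\mathbf D\mathbf\Gamma y\|\ge\|\mathbf Gy\|$ for all $y$, we have $\kappa(\mathbf V)\le N\|\mathbf G^{-1}\|$.

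If $v$ is a leading left singular vector of $\mathbf G^{-1}$, then $\|x^\top\mathbf G^{-1}\|\ge|x^\top v|\,\|\mathbf G^{-1}\|$. Given $\mathbf\Gamma$, the event $|x^\top v|\ge2/3$ has probability $\mathbb P[|\xi|\ge2/3]>1/2$. With $\theta:=3\|x\|/(2t)$, Proposition S1 gives

$$\mathbb P[\kappa(\mathbf V)\ge t]\le2\,\mathbb P\big[N\|x^\top\mathbf G^{-1}\|\ge2t/3\big]=2\,\mathbb P\big[|\eta|\le\theta N\big]. \tag{S1}$$

We next separate $N$ from $\eta$. Let $\bar u\in\mathbb R^d$ be the vector $u_1$ of Property 2 padded with zeros. Define $\mathbf\Gamma_0:=\mathbf\Gamma-\eta\,\bar ue_1^\top$ and $N_0:=\|\mathbf D\mathbf\Gamma_0\|$, so that $N\le N_0+\rho|\eta|$.

Given the other columns of $\mathbf\Gamma$, the components of its first column along $\bar u$ and orthogonal to $\bar u$ are independent, and the former is $\eta\sim\mathcal N(0,1)$. So $\eta$ is independent of $\mathbf\Gamma_0$, which determines $\bar u$. It follows that $\mathbb E[\mathbf\Gamma\mid\mathbf\Gamma_0]=\mathbf\Gamma_0$, and Jensen's inequality gives $\mathbb EN_0\le\mathbb EN$.

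For constants $a,b\ge0$, the probability $\beta:=\mathbb P[|\eta|\le a+b|\eta|]$ is at most $0.8a+b$. This is clear if $b\ge1$. If $b<1$, the bound on the Gaussian density gives $(1-b)\beta\le\sqrt{2/\pi}\,a\le0.8a$, and the claim follows from $b\beta\le b$. Apply this in (S1), conditionally on $(x,\mathbf\Gamma_0)$, with $a=\theta N_0$ and $b=\theta\rho$. Since $\mathbb E\|x\|\le\sqrt r$, we obtain

$$\mathbb P[\kappa(\mathbf V)\ge t]\le\frac{3\sqrt r}{t}\,\big(0.8\,\mathbb EN+\rho\big).$$

By Proposition S3, $\mathbb EN\le\rho\sqrt r+\sqrt{r\rho^2+d\tau^2}$. Put $A:=r\rho$ and $B:=\sqrt{r^2\rho^2+rd\tau^2}$. As $1.8^2/5+0.8^2/4<1$, the Cauchy–Schwarz inequality gives

$$\mathbb P[\kappa(\mathbf V)\ge t]\le\frac3t(1.8A+0.8B)\le\frac3t\sqrt{5A^2+4B^2}=\frac3t\sqrt{9r^2\rho^2+4rd\tau^2}.$$

Choosing $t=p^{-1}\sqrt{9r^2\rho^2+4rd\tau^2}$ proves Theorem 2. $\square$
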